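\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
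\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfz}{\mathsf{z}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\title{A Sharp Purification Transition in Mean-Field Quantum Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the conditional state of $N$ decaying qubits coupled by a mean-field pair-creation interaction of strength $g$. Each qubit is observed by homodyne detection, with unit efficiency and at the phase for which the filtering equation is real. We prove that the time needed to purify the worst initial state has a sharp transition at $g=1$. For $0<g<1$ it is $(1-g)^{-1}\log N+O(1)$. For $g>1$ it is at least $e^{cN}$ with high probability, although it is almost surely finite for every $N$. For $g=1+\lambda N^{-1/2}$ it is of order $\sqrt N$, and we identify the limit law: it is that of the time at which the diffusion $d\zeta=(\frac\lambda2\zeta-\frac14\zeta^3)\,ds+dW$, started from infinity, reaches zero. This gives the critical point, the critical exponents and the finite-size scaling function of a measurement-induced transition with a fixed Hamiltonian and Born-distributed records. The slow phase stores a qubit, which is protected by a broken antiunitary symmetry. The exponential lower bound is proved for every finite-dimensional mean-field filter with real coefficients and unit efficiency whose Hartree--Lindblad equation has a non-real, asymptotically stable equilibrium attracting a pure state.
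\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{The problem}

The conditional state $\Gamma_t$ of $N$ individually monitored particles with mean-field interaction is well understood on a fixed time horizon. Its marginals converge to one-particle filters, by the work of Kolokoltsov \cite{Kol21,Kol26} and, for mixed states, of Guo \cite{Guo}. Kar \cite{Kar} bounds all moments of the number of excitations above the product of these filters and studies the fluctuations of order $N^{-1/2}$. The constants in these estimates grow at least exponentially with the horizon.

A filter is meant to run for a long time, and the first question about a long run is whether the observer comes to know the state. The relevant quantity is the purification time
\begin{equation}\label{eq:tau}
\tau_\delta:=\inf\{t\ge0:\ \Tr\Gamma_t^2\ge1-\delta\},\qquad 0<\delta<\tfrac12 .
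\end{equation}
For a fixed system without dark subspaces the state purifies almost surely \cite{BP,MK}, and exponentially fast \cite{BFPP,BAGG}. These results do not give the dependence on $N$. Gullans and Huse \cite{GH} found that in monitored many-body systems this dependence can change abruptly with the ratio of interaction to measurement strength. Such measurement-induced transitions have been located exactly for random circuits on trees \cite{NRSR,FNS}. For continuously monitored long-range Hamiltonians they have been studied by semiclassical expansions and simulation \cite{LDTF,SLCG}. We know of no earlier proof of a sharp transition, with its critical behaviour, for a Belavkin equation with a fixed Hamiltonian.

We show that such a transition occurs within the class of models treated in \cite{Kar}. The delicate term in the excitation estimates of \cite[\S7]{Kar} is the block of the interaction that creates excitations in pairs. We keep only this block and its adjoint, and let the measurement remove excitations one at a time. Thus the particles are qubits, $\sigma=|0\rangle\langle1|$, and
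\begin{equation}\label{eq:model}
H=0,\qquad L=\sigma,\qquad A=\tfrac{ig}2\,(\sigma\otimes\sigma-\sigma^*\otimes\sigma^*),\qquad g>0 .
\end{equation}

\subsection{What the transition is}

Fix $\delta$ and put $p_N(t):=\sup_{\Gamma_0}\PP(\tau_\delta>t)$, the supremum running over all states of the $N$ qubits. Theorem \ref{thm:main} establishes three regimes for the model \eqref{eq:model}.

\emph{Below the threshold.} For $0<g<1$ the function $p_N$ falls from $1$ to $0$ in a window of bounded width around $(1-g)^{-1}\log N$.

\emph{At the threshold.} For $g=1+\lambda N^{-1/2}$ and $s>0$,
\begin{equation}\label{eq:intro-crit}
p_N(s\sqrt N)\longrightarrow\Phi_\lambda(s):=\lim_{a\to\infty}P_a(\sfT>s),\qquad
d\zeta_s=\big(\tfrac\lambda2\zeta_s-\tfrac14\zeta_s^3\big)ds+dW_s ,
\end{equation}
where $\sfT$ is the first zero of $\zeta$ and $P_a$ is the law of $\zeta$ started at $a$. The limit does not depend on $\delta$. At $\lambda=0$ the limit law has mean $\Gamma(\frac14)^2/4$.

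\emph{Above the threshold.} For $g>1$ there is $c>0$ with $p_N(e^{cN})\to1$. An encoded qubit survives that long, although the whole emitted field is measured and there is no dark subspace.

The average of $\Gamma_t$ over the records solves a Lindblad equation whose mean-field instability at $g=1$ is known \cite{LCY}. That instability does not by itself slow down purification: at other homodyne phases the averaged dynamics is the same, and the encoded qubit is read out at once (Remark \ref{rem:phase}). What matters is that the unstable direction is odd under complex conjugation, to which the records are blind.

Several ingredients have precedents. The undetectable quadrature of a linear parametric oscillator appears in \cite{WD}. Memories protected by a broken unitary symmetry are studied in \cite{Lieu}, and recovery of a state with the help of the measured environment in \cite{GW}. The cubic diffusion is the usual critical limit of classical mean-field dynamics \cite{Dawson}. The main work here is to prove that its first zero is the moment at which the $N$-body conditional state becomes pure.

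\subsection{Method}

Let $X$ and $Y$ be the two transverse components of the total spin, normalised by $N^{-1/2}$. The records measure $X$, and $Y$ is the slow variable.

The lower bounds rest on the reality of the filtering equation. A vector and its complex conjugate produce records with the same law, and their distributions of $Y$ are mirror images. Their mixture therefore stays mixed for as long as the sign of $Y$ is remembered.

The critical upper bound has three steps. First, a statistic that is quadratic in the individual records determines $Y^2$ down to the scale $N^{1/3}$. Above that scale the conditional excitation number behaves as the square of a classical diffusion, and recurrence brings it from $\sqrt N$ down to $N^{1/3}$. Second, at the scale $N^{1/3}$ the state is nearly permutation symmetric and the records determine $X$ within $N^{-1/6}$. After squeezing, it lies close to a fixed compact set of states of one oscillator. Third, an exact identity for collective rotations yields a bounded statistic that estimates $e^{ikN^{1/6}X}$. The position of an oscillator has simple spectrum, so each visit to this scale produces a gain of purity that does not vanish as $N\to\infty$.

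\subsection{Contents}

Section \ref{sec:model} fixes the setting and proves two general facts about purity. Sections \ref{sec:exact} and \ref{sec:moments} contain the finite-$N$ identities and the moment bounds. Section \ref{sec:diffusion} derives the critical diffusion, and Section \ref{sec:gain} the gain of purity. Section \ref{sec:broken} proves the exponential lower bound for general real data. Section \ref{sec:main} states and proves the main theorem, and Section \ref{sec:status} discusses its scope.

\section{The model, notation, and standing facts}\label{sec:model}

\subsection{The $N$-particle dynamics}

Let $H=H^*$ and $L$ act on $\C^d$. Let $A=A^*$ act on $\C^d\otimes\C^d$ and commute with the exchange of the factors. Put
\[
H_N=\sum_jH_j+\frac1N\sum_{j<k}A_{jk},\qquad
\cL\rho=-i[H_N,\rho]+\sum_j\big(L_j\rho L_j^*-\tfrac12\{L_j^*L_j,\rho\}\big),
\]
and let $\cA$ be the adjoint of $\cL$. Write $\av B_\rho=\Tr(B\rho)$ and $\av B_t=\Tr(B\Gamma_t)$. The conditional state and the records $R_j$ solve
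\begin{equation}\label{eq:belavkin}
d\Gamma_t=\cL\Gamma_t\,dt+\sum_j\big(L_j\Gamma_t+\Gamma_tL_j^*-\av{L_j+L_j^*}_t\Gamma_t\big)dW_j,\qquad
dR_j=\av{L_j+L_j^*}_t\,dt+dW_j,
\end{equation}
with independent Brownian motions $W_j$.

We use the standard linear form of this equation \cite{BG}. Under a measure $\QQ$ let the $R_j$ be independent Brownian motions, with filtration $\cF_t$, and let
\[
dK_t=\Big(-iH_N-\tfrac12\sum_jL_j^*L_j\Big)K_t\,dt+\sum_jL_jK_t\,dR_j,\qquad K_0=1 .
\]
Then $K_t^*K_t$ is a $\QQ$-martingale. The solution of \eqref{eq:belavkin} with $\Gamma_0=\rho$ is $K_t\rho K_t^*/\Tr(K_t\rho K_t^*)$, under the law $\PP_\rho$ whose density on $\cF_t$ is $\Tr(K_t\rho K_t^*)$. It is a continuous strong Markov process, and $\E\Gamma_t=e^{t\cL}\rho$. We also allow a random $\Gamma_0$ independent of the future noise, so that the process can be restarted.

\begin{assumption}[The qubit model]\label{ass:model}
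The dimension is $d=2$ and the data are \eqref{eq:model}. We call $g$ \emph{subcritical} if it is fixed in $(0,1)$, and \emph{critical} if $g=1+\lambda N^{-1/2}$ with $\lambda\in\R$ fixed.
\end{assumption}

Lemmas \ref{lem:ito}, \ref{lem:gain}, \ref{lem:sign} and Section \ref{sec:broken} concern general data. Everywhere else Assumption \ref{ass:model} is in force. Constants $c,C>0$ do not depend on $N$, which is taken large, and limits may be taken along any subsequence. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.

\subsection{Operators that depend on the records}

For an $\cF_t$-measurable operator $B$ put $\tn B_t^2:=\E\av{B^*B}_t$. If $\Gamma_0=\rho$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bilinear}
\big\|\rho^{1/2}\,\E_\QQ[K_t^*B_1^*B_2K_t]\,\rho^{1/2}\big\|_1\le\tn{B_1}_t\,\tn{B_2}_t .
\end{equation}

\begin{lemma}[It\^o calculus]\label{lem:ito}
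Let $dZ=Z'dt+\sum_jZ_j\,dR_j$ be an adapted operator process, all of whose terms have moments of every order, locally uniformly in time. Put $\cK_jB=L_j^*B+BL_j$ and $\cG Z=Z'+\cA Z+\sum_j\cK_jZ_j$. Then $K_t^*Z_tK_t-\int_0^tK_u^*(\cG Z_u)K_u\,du$ is a $\QQ$-martingale, and
\begin{equation}\label{eq:carre}
\cG(Z^*Z)=(\cG Z)^*Z+Z^*\cG Z+\sum_j(\nabla_jZ)^*\nabla_jZ,\qquad\nabla_jZ:=[Z,L_j]+Z_j .
\end{equation}
If $Z_{t_0}=0$, then
\begin{equation}\label{eq:energy}
\tn{Z_t}_t\le2\int_{t_0}^t\tn{\cG Z}_u\,du+\Big(\int_{t_0}^t\sum_j\tn{\nabla_jZ}_u^2\,du\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The first two assertions follow from the product rule and the identity $\cA(B^*B)-(\cA B)^*B-B^*\cA B=\sum_j[B,L_j]^*[B,L_j]$. Write the right side of \eqref{eq:energy} as $2a+b$. Taking expectations in \eqref{eq:carre} shows that $x=\sup_{t_0\le u\le t}\tn{Z_u}_u$ satisfies $x^2\le2ax+b^2$, so $x\le2a+b$.
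\end{proof}

\subsection{Purity and information}

For a bounded $\cF_t$-measurable scalar $f$, a state $\rho$ and an operator $B$, put
\[
\widehat f:=\E_\QQ[fK_t^*K_t],\qquad \Omega_\rho(B):=\rho^{1/2}B\rho^{1/2}-\av B_\rho\,\rho .
\]
Then $\|\Omega_\rho(B)\|_2\le2\|\rho^{1/2}B\rho^{1/2}\|_1$. The map $\rho\mapsto\Omega_\rho(B)$ is uniformly continuous from the trace norm to the Hilbert--Schmidt norm, uniformly in $\|B\|\le1$ and in the dimension. This follows from the Powers--St{\o}rmer inequality $\|\rho^{1/2}-\rho'^{1/2}\|_2^2\le\|\rho-\rho'\|_1$.

The next lemma is a quantitative form of the submartingale argument of \cite{MK}.

\begin{lemma}[Gain of purity]\label{lem:gain}
The process $\Tr\Gamma_t^2$ is a submartingale. For every bounded $\cF_t$-measurable $f$,
\[
\|\Omega_\rho(\widehat f)\|_2^2\le\|f\|_\infty^2\,\big(\E_\rho\Tr\Gamma_t^2-\Tr\rho^2\big).
\]
\end{lemma}

\begin{proof}
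The operator $\widetilde\Gamma_t=\rho^{1/2}K_t^*K_t\rho^{1/2}/\Tr(K_t\rho K_t^*)$ has the same eigenvalues as $\Gamma_t$ and is a $\PP_\rho$-martingale starting at $\rho$. Hence $\E_\rho\|\widetilde\Gamma_t-\rho\|_2^2=\E_\rho\Tr\Gamma_t^2-\Tr\rho^2$. Finally, $\E_\rho[f(\widetilde\Gamma_t-\rho)]=\Omega_\rho(\widehat f)$.
\end{proof}

\begin{proposition}[Purification at fixed $N$]\label{prop:fixedN}
For every $N$, $g$ and $\delta$ one has $\sup_\rho\E_\rho\tau_\delta<\infty$.
\end{proposition}

\begin{proof}
For $b\in\R^N$ let $f=\exp\big(it^{-1}\sum_jb_jR_j(t)+|b|^2/(2t)\big)$. By Lemma \ref{lem:ito}, $\widehat f=\exp(t\cA+i\sum_jb_j\cK_j)1$. As $t\downarrow0$ this tends to $\bigotimes_j\big(1+ib_j(\sigma+\sigma^*)-b_j^2\sigma^*\sigma\big)$. The span of these limits contains the projection onto every product basis vector $e$.

Suppose that $\E_\rho\Tr\Gamma_1^2=\Tr\rho^2$. Lemma \ref{lem:gain} then gives $\rho^{1/2}|e\rangle\langle e|\rho^{1/2}=\langle e,\rho e\rangle\rho$ for every $e$, so $\rho$ is pure. By compactness, the expected gain in unit time is bounded below on $\{\Tr\rho^2\le1-\delta\}$. The total gain is at most $1$, so $\sum_{k\ge0}\PP_\rho(\tau_\delta>k)$ is bounded.
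\end{proof}

\subsection{Real data}

Call the data \emph{real} if $iH$, $iA$ and $L$ are real matrices. Then $K_t$ is real. The data \eqref{eq:model} have this property.

\begin{lemma}[The hidden sign]\label{lem:sign}
Let the data be real, let $\Psi$ be a unit vector, and let $\Gamma_0=\frac12(|\Psi\rangle\langle\Psi|+|\overline\Psi\rangle\langle\overline\Psi|)$. The records have the same law as for the initial state $\Psi$. Put $\Psi_t=K_t\Psi/\|K_t\Psi\|$ and $\omega_t=|\langle\overline\Psi_t,\Psi_t\rangle|$. For every self-adjoint $B$ with $\overline B=-B$ and every bounded stopping time $\vartheta$,
\[
(1-2\delta)\,\PP(\tau_\delta\le\vartheta)\le\E\,\omega_\vartheta^2\le4\,\E\langle\Psi_\vartheta,\one_{\{B\le0\}}\Psi_\vartheta\rangle .
\]
\end{lemma}

\begin{proof}
The vectors $K_t\Psi$ and $K_t\overline\Psi$ are conjugate, so they have equal norms. This proves the statement about the records, and shows that $\Gamma_t$ is the equal mixture of $\Psi_t$ and $\overline\Psi_t$. Thus $\omega_t^2=2\Tr\Gamma_t^2-1$ is a nonnegative submartingale, and optional stopping gives the first inequality.

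The observable $\sgn B$ has opposite means $\pm m$ in $\Psi_t$ and $\overline\Psi_t$. The trace distance of these states is $2(1-\omega_t^2)^{1/2}$. Hence $\omega_t^2\le1-m^2\le2(1-m)\le4\langle\Psi_t,\one_{\{B\le0\}}\Psi_t\rangle$.
\end{proof}

\section{Exact identities at finite $N$}\label{sec:exact}

\subsection{The collective observables}

Put $q=\sigma^*\sigma$, $\sigma^x=\sigma+\sigma^*$, $\sigma^y=i(\sigma-\sigma^*)$ and $\sigma^z=2q-1$. Define
\[
X=\frac1{\sqrt N}\sum_j\sigma_j^x,\qquad Y=\frac1{\sqrt N}\sum_j\sigma^y_j,\qquad\cN=\sum_jq_j,\qquad\cM=\cN+1,\qquad\sfz=\frac{2\cN}N-1 .
\]
Then $H_N=\frac g8\{X,Y\}$. The one-particle filter started at $|0\rangle$ is constant, so $\cN$ is the excitation number of \cite{Kar} for that initial state.

With $\mathsf S_{jk}$ the exchange of slots $j$ and $k$, let $D=N^{-1}\sum_{j<k}(1-\mathsf S_{jk})$. This operator commutes with $X$, $Y$ and $\cN$, and equals $l(N+1-l)/N$ on the subspace of total spin $\frac N2-l$. So $D$ vanishes on the symmetric subspace and is at least $1$ on its complement.

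We write $B=O(\cM^\alpha)$ if $B$ changes $\cN$ by a bounded amount and $\|B\cM^{-\alpha}\|\le C$. Such orders add under multiplication, and they imply $|\av B_\rho|\le C\av{\cM^\alpha}_\rho$. By Cauchy--Schwarz, $\sum_j\xi_j\sigma_j=O(\cM^{1/2})$ for every unit vector $\xi\in\C^N$. In particular $X,Y=O(\cM^{1/2})$, and $[X,\cM^k],[Y,\cM^k]=O(\cM^{k-1/2})$. Differentiating in $u$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:displace}
\av{e^{-iuB}\cM^ke^{iuB}}_\rho^{1/(2k)}\le\av{\cM^k}_\rho^{1/(2k)}+C_k|u|,\qquad B\in\{X,Y\}.
\end{equation}

\begin{lemma}[Collective identities]\label{lem:collective}
One has $0\le D\le\cN$, and
\begin{gather}
\Theta:=4\cN+2-Y^2=X^2+4D+4\cN^2/N\ge0,\label{eq:casimir}\\
\cA X=-\tfrac{1+g}2X+\tfrac g{2N}\{X,\cN\},\qquad\cA Y=\tfrac{g-1}2Y-\tfrac g{2N}\{Y,\cN\},\label{eq:XY}\\
\cA\cN=-\cN+\tfrac g4(Y^2-X^2)=(g-1)\cN+\tfrac g2-\tfrac g2X^2-gD-\tfrac gN\cN^2,\label{eq:AN}\\
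\cA D=-D+\cN(\cN-1)/N.\label{eq:AD}
\end{gather}
For bounded $g$, up to terms $N^{-1}O(\cM^2)$,
\begin{equation}\label{eq:squares}
\cA X^2=1-(1+g)X^2,\qquad\cA Y^2=1+(g-1)Y^2,\qquad\cA(\Theta-X^2)=-(\Theta-X^2).
\end{equation}
For $B\in\{X^2,Y^2,\cN,\Theta\}$ one has $\sum_j(\nabla_jB)^*\nabla_jB\le C\cM$.
\end{lemma}

\begin{proof}
We have $1-\mathsf S_{jk}=q_j+q_k-2q_jq_k-\sigma_j^*\sigma_k-\sigma_k^*\sigma_j$. With $b=N^{-1/2}\sum_j\sigma_j$ this gives $D=\cN-\cN(\cN-1)/N-b^*b$. Since $X^2+Y^2=4b^*b-2\sfz$, we obtain \eqref{eq:casimir}.

The adjoint dissipator of one slot multiplies $1,\sigma,\sigma^*,q$ by $0,-\frac12,-\frac12,-1$, which gives \eqref{eq:AD}. Together with
\[
[X,Y]=2i\sfz,\qquad[\cN,X]=iY,\qquad[\cN,Y]=-iX,
\]
it also gives \eqref{eq:XY} and \eqref{eq:AN}. The remaining assertions follow from \eqref{eq:carre} and the relations $[X,\sigma_j]=i[Y,\sigma_j]=N^{-1/2}\sigma_j^z$ and $[\cN,\sigma_j]=-\sigma_j$.
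\end{proof}

\subsection{The generator on collective rotations}

\begin{proposition}[Rotation identity]\label{prop:rotation}
Let $\varphi$ be a real $C^1$ function of time and let $\kappa\in\R$ be constant. Put
\[
\sfs=\sin\varphi,\quad\sfc=\cos\varphi,\quad\psi=\kappa/\sqrt N,\quad\theta=-\dot\varphi+\tfrac12\sfs(\sfc+g),\quad U=e^{i\sqrt N\varphi X/2},\quad V=e^{i\kappa Y/2}.
\]
Then
\[
\Big(\partial_t+\cA+i\theta\sum_j\cK_j\Big)(UV^2U)=UV\Big(N(\theta\sfs-\tfrac12\sfs^2)-\tfrac12\kappa^2-\tfrac12\theta\sfs Y^2+\sum_{l=1}^4\cE_l\Big)VU,
\]
where
\begin{align*}
\cE_1&=\tfrac{ig}2\sqrt N\,\sfs\,\big[(\cos\psi-\cos2\psi)X+N^{-1}\cos2\psi\,\{X,\cN\}\big],\\
\cE_2&=\tfrac i2\sqrt N\,\sfc\sin\psi\,\big[(g-\sfc\cos\psi)Y-gN^{-1}\{Y,\cN\}\big],\\
\cE_3&=\tfrac12\theta\sfs\,(2-\Theta),\\
\cE_4&=N\theta\sfs(1-\cos\psi)\sfz+\tfrac N2(\psi^2-\sfc^2\sin^2\psi).
\end{align*}
\end{proposition}

\begin{proof}
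Let $u=e^{i\varphi\sigma^x/2}$ and $v=e^{i\psi\sigma^y/2}$. Then $UV^2U=w^{\otimes N}$ with $w=uv^2u=\cos\psi\,u^2+i\sin\psi\,\sigma^y$.

\emph{The one-slot terms.} Let $\mathcal T$ be the sum of $\partial_t$, the adjoint dissipator and $i\theta\cK$, acting on one slot. We have $\cK1=\sigma^x$, $\cK\sigma^x=1+\sigma^z$ and $\cK\sigma^y=0$. Moreover $u\sigma^yu=\sigma^y$ and $u\sigma^zu=\sigma^z$. Hence
\[
\mathcal Tu^2=u\big[i(\dot\varphi+\theta-\tfrac12\sfs\sfc)\sigma^x-\tfrac12\sfs^2-\theta\sfs\sigma^z\big]u,\qquad\mathcal T\sigma^y=u\big[-\tfrac12\sigma^y\big]u .
\]
By the choice of $\theta$, the coefficient of $\sigma^x$ is $ig\sfs/2$. Now use $v\sigma^xv=\sigma^x$, $v\sigma^zv=\sigma^z$ and $v^{-2}=\cos\psi-i\sin\psi\,\sigma^y$ to obtain
\[
\mathcal Tw=uv\Big[\cos\psi\,\big(\tfrac{ig}2\sfs\sigma^x-\theta\sfs\sigma^z\big)-\tfrac12(\sfs^2+\sfc^2\sin^2\psi)-\tfrac i2\sfc^2\sin\psi\cos\psi\,\sigma^y\Big]vu .
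\]

\emph{The interaction.} We have $U^{\mp1}H_NU^{\pm1}=\frac g8(\sfc\{X,Y\}\pm\sfs\sqrt N\{X,\sfz\})$. Conjugation by $V$ fixes $Y$ and acts by
\[
V^{-1}XV=\cos\psi\,X-\sin\psi\,\sqrt N\sfz,\qquad V^{-1}\sqrt N\sfz V=\cos\psi\,\sqrt N\sfz+\sin\psi\,X .
\]
Therefore
\[
i[H_N,UV^2U]=UV\cdot\tfrac{ig}4\sqrt N\big(\sfs\cos2\psi\,\{X,\sfz\}-\sfc\sin\psi\,\{Y,\sfz\}\big)\cdot VU .
\]
Add the one-slot terms, summed over the slots, and substitute $\sfz=2\cN/N-1$ and \eqref{eq:casimir}.
\end{proof}

\subsection{The deviation from a Hartree--Lindblad orbit}

In Bloch coordinates the Hartree--Lindblad equation of the model is
\begin{equation}\label{eq:bloch}
\dot x=-\tfrac12x+\tfrac g2xz,\qquad\dot y=-\tfrac12y-\tfrac g2yz,\qquad\dot z=-(1+z)+\tfrac g2(y^2-x^2).
\end{equation}
Let $\phi$ be a unit vector with $\sigma^y\phi=\phi$. Let $(0,y_t,z_t)$ be the solution of \eqref{eq:bloch} starting at its Bloch vector $(0,1,0)$. It stays in the unit ball, and $y_t>0$.

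\begin{lemma}[Deviation bound]\label{lem:deviation}
Let $\Gamma_0=|\phi\rangle\langle\phi|^{\otimes N}$ and $\ell_t=\int_0^te^{(g-1)u}du$. Then
\[
\tn{Y-\sqrt Ny_t}_t^2\le2e^{(g-1)t}+6\ell_t,\qquad y_t^2\ge\frac{e^{-g}e^{(g-1)t}}{1+\frac12g^2e^g\ell_t}.
\]
\end{lemma}

\begin{proof}
Put $e_1=X/\sqrt N$, $e_2=Y/\sqrt N-y_t$ and $e_3=\sfz-y_t\cdot0-z_t=\sfz-z_t$. By Lemma \ref{lem:collective}, $\cA$ acts on $(X/\sqrt N,Y/\sqrt N,\sfz)$ as the vector field \eqref{eq:bloch} with symmetrised products. Apply \eqref{eq:carre} to each $e_\alpha$ and add. The cubic terms cancel, because $\{a,\{a,b\}\}=2\{a^2,b\}-[a,[a,b]]$ and $[e_1,[e_1,e_3]]=[e_2,[e_2,e_3]]$. What remains is
\[
\cG\sum_\alpha e_\alpha^2\le(gz_t-1)e_1^2-(1+gz_t)e_2^2-2e_3^2+\tfrac g2y_t\{e_2,e_3\}+6/N .
\]
Since $y_t\{e_2,e_3\}\le y_t^2e_2^2+e_3^2$ and $y_t^2\le2(1+z_t)$, the right side is at most $(g-1)\sum_\alpha e_\alpha^2+6/N$. The initial mean of $\sum_\alpha e_\alpha^2$ is $2/N$, and the first bound follows.

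Let $I_t=\int_0^ty_u^2du$. Integrating the last two equations of \eqref{eq:bloch} gives $y_t^2=\exp\big((g-1)t+gz_t-\frac12g^2I_t\big)$. As $|z_t|\le1$, this implies $e^{g^2I_t/2}\le1+\frac12g^2e^g\ell_t$, and then the second bound.
\end{proof}

\section{Moments of the excitation number}\label{sec:moments}

Put $m_k(t)=\E\av{\cM^k}_t$. We measure the size of a state by $\nu(\rho):=\av{\cM^2}_\rho^{1/2}$, and write $\nu_t=\nu(\Gamma_t)$.

\begin{lemma}[Moment inequality]\label{lem:moments}
For $0<g\le2$ and integers $k\ge1$,
\[
\cA\cM^k\le k(g-1)\cM^k-\tfrac{kg}N\cM^{k+1}-\tfrac{kg}2X\cM^{k-1}X+C_k\cM^{k-1}.
\]
\end{lemma}

\begin{proof}
The dissipator contributes $\cN((\cM-1)^k-\cM^k)=-k\cM^k+O(\cM^{k-1})$. The Hamiltonian contributes $\sum_{l<k}\cM^l\,i[H_N,\cN]\,\cM^{k-1-l}$, where by \eqref{eq:AN}
\[
i[H_N,\cN]=g\big(\cN+\tfrac12-\tfrac12X^2-D-\cN^2/N\big).
\]
Now use $D\cM^{k-1}\ge0$, $\cM^lX^2\cM^{k-1-l}=X\cM^{k-1}X+O(\cM^{k-1})$ and $\cM^2-\cN^2\le3N$.
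\end{proof}

For subcritical $g$, the case $k=2$ gives, for every initial state,
\begin{equation}\label{eq:submom}
m_2(t)^{1/2}\le m_2(0)^{1/2}e^{-(1-g)t}+C .
\end{equation}
For critical $g$ we use $(g-1)\cM\le\cM^2/(4N)+\lambda^2$ to obtain
\begin{equation}\label{eq:critmom}
\cA\cM^k+cN^{-1}\cM^{k+1}+cX\cM^{k-1}X\le C_k\cM^{k-1}.
\end{equation}
By Jensen's inequality, $a=m_2^{1/2}$ then satisfies $\dot a\le C-ca^2/N$. Consequently
\begin{equation}\label{eq:down}
m_2(t)^{1/2}\le C\big(N/t+\sqrt N\big),\qquad\E\,\nu_\vartheta^2\le C\big(m_2(0)+t^2\big)\quad\text{for stopping times }\vartheta\le t .
\end{equation}
The second bound uses $m_1(t)\le a(0)+Ct$ and optional stopping for $\av{\cM^2}_t-\int_0^t\av{\cA\cM^2}_u\,du$. For every $g$, equation \eqref{eq:AD} gives
\begin{equation}\label{eq:Dbound}
\E\av D_t\le e^{-t}m_1(0)+\frac1N\int_0^te^{-(t-u)}m_2(u)\,du .
\end{equation}

\begin{lemma}[Higher moments and fast variables]\label{lem:fast}
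Let $g$ be critical and $M\ge1$. Suppose that $1\le n\le M\sqrt N$ and $m_2(0)\le M^2n^2$. For $t\le Mn$, with $C=C(M,\lambda)$,
\begin{equation}\label{eq:smooth}
m_2(t)\le Cn^2,\quad t\,m_3(t)\le CNn^2,\quad t^2m_4(t)\le CN^2n^2,\quad\int_0^tu\,\tn{\{X,\cN\}}_u^2\,du\le CNn^2 .
\end{equation}
For $n/M\le t\le Mn$,
\begin{equation}\label{eq:fast}
\tn{X^2}_t+\tn\Theta_t\le C\sqrt n,\qquad\tn{\cA Y^2}_t\le C .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $m_2$ is in \eqref{eq:down}. Integrating \eqref{eq:critmom} with $k=2$ gives $\int_0^tm_3\le CNn^2$. The case $k=3$, integrated against the weight $u$, gives
\[
t\,m_3(t)+c\int_0^tu\,\big(N^{-1}m_4(u)+\E\av{X\cM^2X}_u\big)du\le CNn^2+Cn^4\le CNn^2 .
\]
The case $k=4$, integrated against $u^2$, gives the bound on $m_4$. The last bound in \eqref{eq:smooth} follows from $\{X,\cN\}=2\cN X-iY$.

For $t\ge n/(2M)$ we now have $m_4(t)\le CN^2$, so the error terms in \eqref{eq:squares} are bounded in $\tn\cdot_t$. This proves the bound on $\cA Y^2$. For $B=X^2$ and $B=\Theta-X^2$ it gives, by \eqref{eq:carre},
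\[
\tfrac d{dt}\tn B_t^2\le-\tn B_t^2+Cn .
\]
At time $n/(2M)$ we have $\tn B^2\le Cn^2$, and integration completes the proof.
\end{proof}

\section{The critical diffusion}\label{sec:diffusion}

In this section $g$ is critical. A sequence of scales $n=n_N$ and of possibly random initial states is \emph{admissible} if
\[
n/N^{1/3}\to\infty,\qquad n/\sqrt N\to\beta\in[0,\infty),\qquad m_2(0)=O(n^2).
\]
We put $\widetilde Y=Y/\sqrt n$ and $\zeta^N_s=2(\nu_{ns}/n)^{1/2}$. The first is an operator. The second is a real random process, known to the observer.

\subsection{What the records determine}

\begin{lemma}[The modulus of $Y$ is observed]\label{lem:modulus}
For an admissible sequence and every $s>0$,
\[
\tn{\widetilde Y^2-(\zeta_s^N)^2}_{ns}\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Let $0<\eps\le\min(1,s/2)$, and put $t=sn$, $T=\eps n$ and $t_0=t-T$. Constants in this proof do not depend on $\eps$. For $u\in[t_0,t]$ define
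\[
\xi_j(u)=\int_{t_0}^ue^{-(u-r)/2}dR_j(r),\qquad I_u=\sum_j\int_{t_0}^u\xi_j\,dR_j,\qquad Z_u=\tfrac12(u-t_0)Y^2-\sum_j\xi_j\sigma_j^x-I_u .
\]
We have $\cK_j1=\sigma_j^x$, $\cK_j\sigma_j^x=2q_j$ and $\cA\sigma^x_j=-\frac12\sigma_j^x+\frac g{4\sqrt N}\{X,\sigma_j^z\}$. The terms $\xi_j\sigma_j^x$ therefore cancel in $\cG Z$. With $\bar\xi=N^{-1/2}\sum_j\xi_j$, what remains is
\[
\cG Z=1-\tfrac12\Theta+\tfrac12(u-t_0)\cA Y^2+\tfrac g2\,\bar\xi X-\frac g{2\sqrt N}\Big\{X,\sum_j\xi_jq_j\Big\}.
\]

By \eqref{eq:belavkin}, $\bar\xi$ is a Gaussian variable of variance at most $1$ plus $\int_{t_0}^ue^{-(u-r)/2}\av X_r\,dr$. So \eqref{eq:fast} gives $\E\bar\xi^4\le Cn$, and then $\tn{\bar\xi X}_u^2\le Cn$.

Likewise each $\xi_j$ is within $2$ of a Gaussian variable of variance at most $1$. The last term of $\cG Z$ is $N^{-1/2}\max_j|\xi_j|\cdot O(\cM^{3/2})$. The event $\max_j|\xi_j|>\log N$ contributes less than any power of $N$ to its norm, and $m_3\le CNn$ by \eqref{eq:smooth}. Altogether,
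\[
\tn{\cG Z}_u\le C\big(T+\sqrt n\log N\big).
\]

Next, $\nabla_jZ=\frac12(u-t_0)\nabla_jY^2-\xi_j\sigma_j^z-\sigma_j^x-\xi_j$, so $\sum_j\tn{\nabla_jZ}_u^2\le C(T^2n+N)$. Moreover
\[
\tn{\textstyle\sum_j\xi_j\sigma_j^x}_t^2\le C\,\E\big[|\xi|^2\av\cM_t\big]\le CNn .
\]
Since $Y^2-2I_t/T=\frac2T(Z_t+\sum_j\xi_j\sigma_j^x)$, the bound \eqref{eq:energy} yields
\[
n^{-1}\tn{Y^2-2I_t/T}_t\le C\big(\sqrt\eps+n^{-1/2}\log N+\eps^{-1}(N/n^3)^{1/2}\big).
\]
As $Y^2\ge0$, the same bound holds with $|I_t|$ in place of $I_t$. By \eqref{eq:fast} it also holds with $4\cM$ in place of $Y^2$. Finally, $|4\nu_t-a|\le\av{(4\cM-a)^2}_t^{1/2}$ for every $a\ge0$. Let $N\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{The scaling limit}

Let $\zeta$ solve
\begin{equation}\label{eq:sde}
d\zeta_s=b(\zeta_s)\,ds+dW_s,\qquad b(a)=\tfrac12\lambda\beta a-\tfrac14\beta^2a^3 .
\end{equation}
This equation has a unique global solution, and its semigroup $\mathsf P_s$ preserves bounded continuous functions. Write $P_\mu$ for its law with initial distribution $\mu$, and $\sfT$ for its first zero.

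\begin{proposition}[Scaling limit]\label{prop:scaling}
Consider an admissible sequence for which the distribution of $\widetilde Y$ in the state $\E\Gamma_0$ converges to $\mu$. Let $F$ be bounded and continuous.
\begin{enumerate}
\item[(a)] For $s\ge0$, $\E\av{F(\widetilde Y)}_{ns}\to\int\mathsf P_sF\,d\mu$.
\item[(b)] For $r<s$, $\E[\av{F(\widetilde Y)}_{ns}\mid\cF_{nr}]-\av{(\mathsf P_{s-r}F)(\widetilde Y)}_{nr}\to0$ in probability.
\item[(c)] The finite-dimensional distributions of $(\zeta_s^N)_{s>0}$ converge to those of $(|\zeta_s|)_{s>0}$ under $P_\mu$.
\item[(d)] For $\eps,S>0$, $\limsup_N\PP(\nu_t>\eps n\text{ for all }t\le Sn)\le P_\mu(\sfT>S)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\mu_s^N$ be the distribution of $\widetilde Y$ in $\E\Gamma_{ns}$. Its fourth moment is bounded, locally uniformly in $s$. Apply Proposition \ref{prop:rotation} with $\varphi=0$ and $\kappa=k/\sqrt n$. Then $\cE_1=\cE_3=0$ and $n\cE_4\to0$. With $k_N=\sqrt{nN}\sin\psi\to k$,
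\[
n\cE_2=ik_N\Big[\frac n2(g-\cos\psi)\widetilde Y-\frac{gn^2}{4N}\widetilde Y^3-\frac{gn}{8N}\{\widetilde Y,\Theta-2\}\Big].
\]
The coefficients of the first two terms converge to those of $b$. For the third term note that
\[
V^{\mp1}\Theta V^{\pm1}-\Theta=2N(\cos\psi-1)\sfz\pm2\sqrt N\sin\psi\,X
\]
is bounded in $\tn\cdot_{ns}$. The contribution of that term is therefore at most $CnN^{-1}(\tn\Theta_{ns}+1)$. This is bounded locally uniformly in $s$, and tends to $0$ for $s>0$ by \eqref{eq:fast}.

The characteristic functions of $\mu_s^N$ are thus equicontinuous in $s$. Every limit point $(\mu_s)$ is weakly continuous, has locally bounded fourth moments, and satisfies
\[
\frac d{ds}\int F\,d\mu_s=\int\big(\tfrac12F''+bF'\big)\,d\mu_s
\]
for $F(a)=e^{ika}$. By Fourier inversion this extends to $F\in C_c^\infty$. The superposition principle \cite[Thm.\ 2.5]{Trevisan} states that a weakly continuous probability solution of a Fokker--Planck equation, whose coefficients are integrable against $\mu_s(da)\,ds$, is the family of marginals of a solution of the martingale problem. Uniqueness for \eqref{eq:sde} now gives (a).

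(b) For states with $\nu(\rho)\le Mn$ the distributions of $\widetilde Y$ are tight. Passing to subsequences in (a) therefore shows that
\[
\sup_{\nu(\rho)\le Mn}\big|\E_\rho\av{F(\widetilde Y)}_{ns}-\av{(\mathsf P_sF)(\widetilde Y)}_\rho\big|\longrightarrow0 .
\]
Since $\nu_{nr}/n$ is tight, the Markov property gives (b).

(c) For even $F$ and $s>0$, Lemma \ref{lem:modulus} gives $F(\zeta_s^N)-\av{F(\widetilde Y)}_{ns}\to0$ in probability. The semigroup preserves evenness. In $\E\prod_{i\le l}F_i(\zeta^N_{s_i})$ we may therefore, by (b), replace the last factor by $(\mathsf P_{s_l-s_{l-1}}F_l)(\zeta^N_{s_{l-1}})$ at a cost $o(1)$. Induction on $l$ and (a) finish the proof.

(d) On the event in question, $\zeta^N_s\ge2\sqrt\eps$ at every point of any finite grid in $(0,S]$. Apply (c) and refine the grid.
\end{proof}

\subsection{Descent to the scale $N^{1/3}$}

\begin{lemma}[Descent]\label{lem:descent}
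There are constants $\Lambda$ and $C$ such that $T_\Lambda:=\inf\{t:\nu_t\le\Lambda N^{1/3}\}$ satisfies $\E_\rho T_\Lambda^{1/4}\le C\nu(\rho)^{1/4}$ for every state $\rho$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bound for the diffusion.} Define $h$ on $[0,\infty)$ by $h(0)=0$ and $h'(a)=\exp(-2\int_0^ab_+)$. For every $\beta$ we have $e^{-\lambda^2/2}\le h'\le1$. Until time $\sfT$ the process $h(|\zeta|)$ has nonpositive drift, and its quadratic variation grows at rate at least $e^{-\lambda^2}$. A time change gives
\[
P_a(\sfT>S)\le e^{\lambda^2/2}|a|\,S^{-1/2}.
\]

\emph{Step 2: one step of the descent.} We find $S\ge1$ and $\Lambda$ such that, whenever $n:=\nu(\rho)>\Lambda N^{1/3}$, an explicit stopping time $\vartheta\le Sn$ satisfies
\begin{equation}\label{eq:halving}
\E_\rho\,\nu_\vartheta^{1/4}\le\tfrac12n^{1/4}.
\end{equation}
By \eqref{eq:down} there is $M\ge1$ such that $\vartheta=\sqrt N$ works when $n>M\sqrt N$. For $n\le M\sqrt N$ take $\vartheta=\inf\{t:\nu_t\le4^{-4}n\}\wedge Sn$.

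Suppose that no $\Lambda$ works for a given $S$. Then \eqref{eq:halving} fails along a sequence with $n/N^{1/3}\to\infty$. A subsequence satisfies the hypotheses of Proposition \ref{prop:scaling}, with $\int a^2d\mu\le4$. Part (d) of that proposition, Step 1, H\"older's inequality and \eqref{eq:down} give
\[
\limsup\E(\nu_\vartheta/n)^{1/4}\le\tfrac14+(CS^{-1/2})^{7/8}(CS^2)^{1/8}=\tfrac14+CS^{-3/16}.
\]
Here $C$ does not depend on $S$, so this is a contradiction for large $S$.

\emph{Step 3: iteration.} Repeat Step 2 until the size is at most $\Lambda N^{1/3}$. By the strong Markov property, the fourth root of the duration of step $i\ge0$ has mean at most $2^{-i}(S\nu(\rho))^{1/4}$. Sum over $i$, using the subadditivity of $x\mapsto x^{1/4}$.
\end{proof}

\section{The gain of purity}\label{sec:gain}

The next two subsections treat two cases at once:
\begin{equation}\label{eq:cases}
g\text{ subcritical and }n=1,\qquad\text{or}\qquad g\text{ critical and }n=N^{1/3}.
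\end{equation}

\subsection{A bounded statistic for the measured quadrature}

In the critical case the records cannot resolve $X$ much more finely than $n^{-1/2}$, which is the scale we have to probe. We therefore deconvolve the measurement noise. The resulting statistic becomes large as the observation window shrinks, but its bias becomes small.

\begin{lemma}[Deconvolution]\label{lem:deconv}
Assume \eqref{eq:cases}, and let $k,M>0$ and $0<\eps\le1$. There are $\cF_{\eps n}$-measurable variables $f=f_N$, bounded uniformly in $N$, such that
\[
\limsup_N\ \sup_{\nu(\rho)\le Mn}\big\|\rho^{1/2}\big(\widehat f-e^{ik\sqrt nX}\big)\rho^{1/2}\big\|_1\le C_0\,\eps,
\]
where $C_0$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: the statistic.} Put $T=\eps n$ and $\varphi_t=k\sqrt{n/N}\,(1-t/T)$, and use the notation of Proposition \ref{prop:rotation}. Then $0\le\sfs,\theta\le C_\eps\sqrt{n/N}$. Define
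\[
f_t=\exp\Big(i\sum_j\int_0^t\theta\,dR_j+\frac N2\int_0^t(\theta-\sfs)^2du\Big),\qquad f=f_T .
\]
We have $\theta-\sfs=-\dot\varphi+\frac12\sfs(\sfc-1)+\frac12\sfs(g-1)$. Hence
\[
N\int_0^T(\theta-\sfs)^2dt\le C\big(\eps^{-1}+n^4N^{-2}+(g-1)^2n^2\big),
\]
and $f_t$ is bounded uniformly in $N$ and $t\le T$. By It\^o's formula,
\[
df_t=i\theta f_t\sum_jdR_j-N(\theta\sfs-\tfrac12\sfs^2)f_t\,dt .
\]

\emph{Step 2: an interpolating process.} Let $h_t(y)=\alpha_te^{-\gamma_ty^2}$ solve
\[
\partial_th+\tfrac12h''-\tfrac12\theta\sfs\,y^2h=0,\qquad h_T=1 .
\]
This means $\dot\gamma=2\gamma^2-\frac12\theta\sfs$, $\gamma_T=0$ and $\alpha_t=\exp(-\int_t^T\gamma)$. Therefore
\begin{equation}\label{eq:gamma}
0\le\gamma_t\le\gamma_*:=\tfrac12\int_0^T\theta\sfs\,du\le C\,\frac nN(1+\eps n),
\end{equation}
with $C$ independent of $\eps$. Write $h_t(Y)=\alpha_t\E_\kappa V^2$, where $\kappa$ is a centred Gaussian variable of variance $2\gamma_t$. Put $Z_t=f_tU_th_t(Y)U_t$, so that $Z_T=f\cdot1$. The equations for $f_t$ and $h_t$ cancel the three leading terms in Proposition \ref{prop:rotation}, leaving
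\[
\cG Z_t=\alpha_tf_t\sum_{l=1}^4\E_\kappa[UV\cE_lVU].
\]
By Lemma \ref{lem:ito}, $\widehat f-Z_0=\int_0^T\E_\QQ[K_t^*(\cG Z_t)K_t]\,dt$.

\emph{Step 3: the remainder.} In this step constants may depend on $\eps$. Let $\Gamma_0=\rho$ with $\nu(\rho)\le Mn$, and put $a_t^2=1+\E\av{X^2+D}_t$. By \eqref{eq:submom} or \eqref{eq:down}, $m_2\le Cn^2$ on $[0,n]$. Integrating \eqref{eq:AN} then gives $\int_0^na_t^2\,dt\le Cn$.

Let $G$ be $VU$ or $(UV)^*$. It commutes with $D$. By \eqref{eq:displace} and the formula for $V^{-1}XV$,
\[
\tn{\cM G}_t\le C(n+\kappa^2),\qquad\tn{YG}_t\le C(\sqrt n+|\kappa|),\qquad\tn{XG}_t\le a_t+|\kappa| .
\]
By \eqref{eq:casimir}, $\tn{\Theta^{1/2}G}_t^2\le C(a_t^2+\kappa^4)$. Also $\E_\kappa|\kappa|^p\le C_p(n/\sqrt N)^p$ by \eqref{eq:gamma}.

Now apply \eqref{eq:bilinear}. In each anticommutator place one factor on each side, and split $\Theta$ as $\Theta^{1/2}\Theta^{1/2}$. The contributions of $\cE_1,\dots,\cE_4$ at time $t$ are at most $C$ times
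\[
\frac{n^{3/2}}N\,a_t,\qquad\frac{n^{3/2}}{\sqrt N}\Big(|g-1|+\frac nN\Big),\qquad\frac nN\,a_t^2,\qquad\frac{n^3}{N^2},
\]
respectively. In both cases of \eqref{eq:cases} their integrals over $[0,n]$ are $O(N^{-1/6})$. Hence $\|\rho^{1/2}(\widehat f-Z_0)\rho^{1/2}\|_1\to0$, uniformly in $\rho$.

\emph{Step 4: the bias.} We have $e^{ik\sqrt nX}-Z_0=U_0(1-h_0(Y))U_0$, and $0\le1-h_0(Y)\le\gamma_*(T+Y^2)$. By Cauchy--Schwarz and \eqref{eq:displace}, this operator contributes at most $C\gamma_*n$, with $C$ independent of $\eps$. Finally $\gamma_*n\le C(n^2/N+\eps)$, because $n^3\le N$.
\end{proof}

\subsection{Compactness on the symmetric subspace}

\begin{proposition}[A gain independent of $N$]\label{prop:gain}
Assume \eqref{eq:cases}. For all $M$ and $\delta$ there is $c_0>0$ with the following property. If $N\ge1/c_0$,
\begin{equation}\label{eq:class}
\nu(\rho)\le Mn,\qquad\Var_\rho X\le M/n,\qquad\av D_\rho\le c_0,
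\end{equation}
and $\Tr\rho^2\le1-\delta$, then $\E_\rho\Tr\Gamma_n^2\ge\Tr\rho^2+c_0$.
\end{proposition}

\begin{proof}
Suppose not. Then there are states $\rho_N$, with $N\to\infty$, that satisfy the first two conditions and $\Tr\rho_N^2\le1-\delta$, while $\av D_{\rho_N}$ and the gain tend to $0$. By Lemma \ref{lem:gain}, $\Omega_{\rho_N}(\widehat f_N)\to0$ for each statistic of Lemma \ref{lem:deconv}. Letting $\eps\to0$, and taking adjoints for negative $k$, we obtain
\begin{equation}\label{eq:Omega0}
\big\|\Omega_{\rho_N}(e^{ik\sqrt nX})\big\|_2\longrightarrow0\qquad\text{for every }k\in\R .
\end{equation}
Put $x_N=\av X_{\rho_N}$, and replace $\rho_N$ by its normalised compression to the symmetric subspace. This changes it by $o(1)$ in trace norm, so \eqref{eq:Omega0} persists. The symmetric subspace reduces $X$ and $\cM$, so we still have $\av{\cM^2}\le Cn^2$ and $\av{(X-x_N)^2}\le C/n$.

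\emph{Step 1: comparison with an oscillator.} We use the Holstein--Primakoff embedding. Identify the symmetric state with $m$ excitations with the $m$-th number state of an oscillator with annihilation operator $\mathsf a$. Put $X_0=\mathsf a+\mathsf a^*$ and $Y_0=i(\mathsf a-\mathsf a^*)$. Between the levels $m-1$ and $m\le N+1$, the matrix element of $X$ is $\sqrt{m(1-(m-1)/N)}$ and that of $X_0$ is $\sqrt m$. For symmetric vectors $\chi$ it follows that
\begin{equation}\label{eq:HP}
\|(X-X_0)\chi\|\le CN^{-1}\|\cM^{3/2}\chi\|\le CN^{-1/2}\|\cM\chi\| .
\end{equation}
Since $n^3\le N$, the second bound gives
\begin{equation}\label{eq:tight}
\av{n(X_0-x_N)^2+Y_0^2/n}_{\rho_N}\le C .
\end{equation}

Now let $\chi$ be a symmetric unit vector supported in $\{\cM\le M'n\}$. Duhamel's formula, the first bound in \eqref{eq:HP}, and \eqref{eq:displace} for the third moment give
\[
\big\|(e^{ik\sqrt nX}-e^{ik\sqrt nX_0})\chi\big\|\le C(k,M')\,n^2/N\longrightarrow0 .
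\]
The weight of $\rho_N$ on $\{\cM>M'n\}$ is at most $C/M'^2$. Hence \eqref{eq:Omega0} holds with $X_0$ in place of $X$.

\emph{Step 2: the limit state.} Represent $X_0$ as multiplication by $x$ on $L^2(\R)$. A translation and a dilation carry the pair $\sqrt n(X_0-x_N)$, $Y_0/\sqrt n$ unitarily to $X_0$, $Y_0$. By \eqref{eq:tight} the transformed states give a bounded mean to $X_0^2+Y_0^2$, which has compact resolvent. A subsequence therefore converges in trace norm to a state $\rho$. This state satisfies $\Tr\rho^2\le1-\delta$ and $\Omega_\rho(e^{ikx})=0$ for all $k$.

Let $e_1,e_2$ be orthonormal eigenfunctions of $\rho$ with positive eigenvalues. The matrix elements of $\Omega_\rho(e^{ikx})=0$ say that $\overline{e_1}e_2$ and $|e_1|^2-|e_2|^2$ have vanishing Fourier transforms. Both functions then vanish almost everywhere, so $e_1=e_2=0$. This is a contradiction.
\end{proof}

\subsection{Purification near the origin}

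\begin{proposition}[Critical purification bound]\label{prop:origin}
Let $g$ be critical. For every $\delta$ there is $C_\delta$ such that, for all large $N$ and every state $\rho$,
\[
\E_\rho\,\tau_\delta^{1/4}\le C_\delta\big(\nu(\rho)+N^{1/3}\big)^{1/4}.
\]
\end{proposition}

\begin{proof}
Put $n=N^{1/3}$ and take $\Lambda$ from Lemma \ref{lem:descent}.

\emph{Step 1: the records localise $X$.} Suppose that $\nu_0\le\Lambda n$, and let
\[
Z_t=tX+N^{-1/2}\sum_j\int_0^t\big(\tfrac{1+g}2u-1\big)\,dR_j(u).
\]
By Lemma \ref{lem:collective},
\[
\cG Z_t=\frac{gt}{2N}\{X,\cN\},\qquad\nabla_jZ_t=N^{-1/2}\big(2tq_j+\tfrac{g-1}2t-1\big).
\]
From \eqref{eq:energy}, Cauchy--Schwarz in time and \eqref{eq:smooth} we obtain
\[
\tn{Z_n}_n\le Cn^2N^{-1/2}+C(n+n^4/N)^{1/2}\le C\sqrt n .
\]
Since $Z_n-nX$ is a scalar, $\E\Var_{\Gamma_n}X\le C/n$. Also $\E\nu_n^2\le Cn^2$, and $\E\av D_n\to0$ by \eqref{eq:Dbound}. So there is $M$ such that, for large $N$, the state $\Gamma_n$ satisfies \eqref{eq:class} with probability at least $\frac12$.

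\emph{Step 2: repeated visits.} Let $T_1=T_\Lambda$, and let $T_{i+1}$ be the first time after $T_i+2n$ at which $\nu_t\le\Lambda n$. By \eqref{eq:down} and Lemma \ref{lem:descent},
\[
\E\big[(T_{i+1}-T_i)^{1/4}\mid\cF_{T_i}\big]\le Cn^{1/4}.
\]
Let $G_i$ be the event that $\Gamma_{T_i+n}$ satisfies \eqref{eq:class}. The purity is a submartingale bounded by $1$, so Proposition \ref{prop:gain} gives $\sum_i\PP(G_i,\ \tau_\delta>T_i+n)\le1/c_0$. By Step 1,
\[
\sum_i\PP(\tau_\delta>T_i)\le2\sum_i\PP(G_i,\ \tau_\delta>T_i)\le2/c_0+2 .
\]
The last inequality holds because the events $\{T_i<\tau_\delta\le T_i+n\}$ are disjoint. Finally $\tau_\delta\le T_1+\sum_i(T_{i+1}-T_i)\one_{\{\tau_\delta>T_i\}}$. Take fourth roots and expectations.
\end{proof}

\section{Broken symmetry and the exponential lower bound}\label{sec:broken}

Here $d$ and the data are general. The Hartree--Lindblad vector field is
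\[
v(\eta)=-i\big[H+\Tr_2(A(1\otimes\eta)),\eta\big]+L\eta L^*-\tfrac12\{L^*L,\eta\}.
\]
We consider it on the affine space of all self-adjoint matrices of trace one, with the Hilbert--Schmidt distance. The commutator is orthogonal to $\eta$, so the flow $\mathsf F_t$ exists for all real $t$.

\begin{theorem}[Exponentially slow purification]\label{thm:broken}
Let the data be real. Suppose that $v$ has an asymptotically stable equilibrium $\eta_*\ne\overline{\eta_*}$ whose basin of attraction contains a pure state $|\phi\rangle\langle\phi|$. Take $\Psi=\phi^{\otimes N}$ in Lemma \ref{lem:sign}. Then there are $c,C>0$ such that, for all $N$ and $t$,
\[
(1-2\delta)\,\PP(\tau_\delta\le t)\le\E\,\omega_t^2\le C(1+t)^2e^{-cN}.
\]
\end{theorem}

\begin{proof}
Choose positive matrices $E_1,\dots,E_{d^2}$ that sum to $1$ and form a basis. Let $\varrho_a$ be the dual basis, so that $\Tr(E_a\varrho_b)=\delta_{ab}$ and $\Tr\varrho_a=1$. For $\mathbf a=(a_1,\dots,a_N)$ let $E_{\mathbf a}$ and $\varrho_{\mathbf a}$ be the tensor products, and put $z_{\mathbf a}=N^{-1}\sum_j\varrho_{a_j}$. These points lie in a fixed compact set. Define
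\[
\Op(G)=\sum_{\mathbf a}G(z_{\mathbf a})E_{\mathbf a}.
\]
This map is positive and unital. It describes the empirical mean in a measurement of every slot. We write $\Op(S)$ for $\Op(\one_S)$.

\emph{Step 1: concentration is transported by the flow.} Let $S$ be a closed ball, and let $O$ be an open set containing $\mathsf F_T(S)$. We claim that if $\av{\Op(S^c)}_\rho\le Ce^{-cN}$, then $\Op(O^c)$ has mean at most $C'e^{-c'N}$ in the state $e^{T\cL}\rho$. The constants $c',C'$ do not depend on $\rho$.

The coefficient of $E_{\mathbf a}$ in $\cA\Op(G)$ is $\Tr(\Op(G)\cL\varrho_{\mathbf a})$. Each one-slot or two-slot term of $\cL\varrho_{\mathbf a}$ is a real combination of products $\varrho_{\mathbf a'}$ that differ from $\varrho_{\mathbf a}$ only in those slots. Its coefficients sum to zero, and are $O(1)$ and $O(N^{-1})$ respectively. By Taylor's formula the coefficient of $E_{\mathbf a}$ is
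\[
v\cdot\nabla G(z_{\mathbf a})+O\Big(N^{-1}\sup_{|z-z_{\mathbf a}|\le C/N}\big(|\nabla G(z)|+|\nabla^2G(z)|\big)\Big).
\]

If $S$ has centre $z_0$ and radius $r_0$, let $h(z)=(|z-z_0|^2-r_0^2)_+^3$ and $h_t=h\circ\mathsf F_{-t}$. On compact sets and for $t\le T$ we have $|\nabla h_t|^2\le Ch_t$ and $|\nabla^2h_t|\le C$. Take $G_t=\exp(\eps_tNh_t)$ with $0<\eps_t\le1$. Then
\[
(\partial_t+\cA)\Op(G_t)\le\Op\big([C+(\dot\eps_t+C\eps_t^2)Nh_t]\,G_t\big).
\]
For $\eps_t=\eps_0e^{-Ct}$ the right side is at most $C\Op(G_t)$. For small $\eps_0$ the hypothesis bounds $\av{\Op(G_0)}_\rho$. Since $h_T$ is bounded below outside $O$, the inequalities of Gr\"onwall and Markov prove the claim.

\emph{Step 2: separated sets are almost orthogonal.} Let $B$ be a self-adjoint matrix and put $B_N=N^{-1}\sum_jB_j$. For $0<\eps\le1$,
\[
\sum_ae^{\eps\Tr(B\varrho_a)}E_a\le1+\eps B+C\eps^2\le e^{\eps B+C\eps^2}.
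\]
Taking tensor powers gives $\Op(S)\le\exp\big(N(\eps B_N-\eps b+C\eps^2)\big)$ whenever $S\subseteq\{z:\Tr(Bz)\ge b\}$. As $\Op(S)^2\le\Op(S)$, we obtain
\begin{equation}\label{eq:halfspace}
\big\|\Op(S)\,\one_{\{B_N\le b'\}}\big\|\le e^{-cN}\qquad(b'<b).
\end{equation}
Applying this to $B$ and $-B$ shows that $\|\Op(S)\Op(S')\|\le2e^{-cN}$ if $S$ and $S'$ are separated by a slab of positive width.

Let $S_r$ be the closed ball of radius $r$ about $\eta_*$. The complement of $S_{2r}$ splits into finitely many sets, each separated from $S_r$ by such a slab. Hence
\begin{equation}\label{eq:orth}
\|\Op(S_{2r}^c)\Op(S_r)\|\le Ce^{-cN}.
\end{equation}

\emph{Step 3: iteration.} Take $B=\eta_*-\overline{\eta_*}$. Then $\overline B=-B$ and $\Tr(B\eta_*)=\frac12\|B\|_2^2>0$. Choose $r$ so small that $S_{2r}$ lies in the basin and $\Tr(Bz)>0$ on $S_r$. Choose $T$ so that $\mathsf F_T$ maps both $S_{2r}$ and a small closed ball about $|\phi\rangle\langle\phi|$ into the interior of $S_r$.

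Let $\Pi$ be the spectral projection of $\Op(S_r)$ for $[\frac12,1]$, so that $1-\Pi\le2\Op(S_r^c)$. A unit vector in the range of $\Pi$ has the form $\Op(S_r)\chi$ with $\|\chi\|\le2$. By \eqref{eq:orth} and Step 1, every state supported in that range has weight at most $Ce^{-cN}$ outside it after time $T$. The same is true of $\phi^{\otimes N}$, by Hoeffding's inequality and Step 1.

Let $w_k^2=\E_\QQ\|(1-\Pi)K_{kT}\Psi\|^2$. Insert $\Pi+(1-\Pi)$ at time $kT$ and use the triangle inequality in $L^2(\QQ)$. This gives $w_{k+1}\le w_k+Ce^{-cN}$, so $w_k\le Cke^{-cN}$ for $k\ge1$. By \eqref{eq:halfspace}, $\|\one_{\{B_N\le0\}}\Pi\|\le2e^{-cN}$. Lemma \ref{lem:sign}, applied to $B_N$, proves the theorem at the times $kT$. It follows at all times because $\omega_t^2$ is a submartingale.
\end{proof}

\section{The purification transition}\label{sec:main}

We return to the qubit model. With $\sigma^y\phi=\phi$ as before, the vectors $\phi^{\otimes N}$ and $\overline\phi{}^{\otimes N}$ are orthogonal. Let $\rho_*$ be their equal mixture. It is the state of the $N$ qubits when this repetition code is maximally entangled with a reference qubit.

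We first record that the function $\Phi_\lambda$ of \eqref{eq:intro-crit} is the tail of an atomless law on $(0,\infty)$. For $a>1$ the passage time of $\zeta$ from $a$ to $0$ is the sum of independent passage times from $a$ to $1$ and from $1$ to $0$. The first increases in law with $a$, and the second has no atoms by Girsanov's theorem. The means increase to
\[
2\int_0^\infty\!\!\int_0^ye^{\mathsf V(x)-\mathsf V(y)}\,dx\,dy<\infty,\qquad\mathsf V(x)=\tfrac18x^4-\tfrac\lambda2x^2 .
\]
In particular $\Phi_\lambda$ is continuous, and $P_a(\sfT>s)\le\Phi_\lambda(s)$ for every $a\in\R$. At $\lambda=0$ the substitution $x=uy$ turns the mean into $\sqrt{2\pi}\int_0^1(1-u^4)^{-1/2}du=\Gamma(\frac14)^2/4$.

\begin{theorem}[Sharp purification transition]\label{thm:main}
Consider the filter \eqref{eq:belavkin} with the data \eqref{eq:model}, and fix $0<\delta<\frac12$. Let $p_N(t)$ denote either $\sup_\rho\PP_\rho(\tau_\delta>t)$ or $\PP_{\rho_*}(\tau_\delta>t)$.
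\begin{enumerate}
\item[(i)] If $0<g<1$ and $t_N=(1-g)^{-1}\log N$, then
\[
\lim_{s\to\infty}\liminf_{N\to\infty}p_N(t_N-s)=1,\qquad\lim_{s\to\infty}\limsup_{N\to\infty}p_N(t_N+s)=0 .
\]
\item[(ii)] If $g=1+\lambda N^{-1/2}$ with $\lambda\in\R$, then $p_N(s\sqrt N)\to\Phi_\lambda(s)$ for every $s>0$.
\item[(iii)] If $g>1$, then $p_N(e^{cN})\ge1-Ce^{-cN}$ for some $c,C>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the upper bounds for all initial states and the lower bounds for $\rho_*$.

\emph{Proof of (i).} Start from $\phi^{\otimes N}$ and let $t=t_N-s$. Lemma \ref{lem:deviation} gives $Ny_t^2\ge ce^{(1-g)s}$ and $\tn{Y-\sqrt Ny_t}_t\le C$. By Chebyshev's inequality and Lemma \ref{lem:sign} with $B=Y$,
\[
\PP_{\rho_*}(\tau_\delta\le t_N-s)\le Ce^{-(1-g)s}.
\]

For the upper bound take any initial state and any $t\ge t_N$. By \eqref{eq:submom}, $m_2(t)\le C$. By \eqref{eq:submom} and \eqref{eq:Dbound},
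\[
\E\av D_t\le C/N+CN(1+t)\,e^{-t\min(1,\,2(1-g))}.
\]
This tends to $0$ uniformly in $t\ge t_N$, because $\min(1,2(1-g))>1-g$. So $\Gamma_t$ satisfies \eqref{eq:class}, with $n=1$, except with probability $C/M+o(1)$. For an integer $s$, apply Proposition \ref{prop:gain} at the times $t_N,\dots,t_N+s-1$ and add the gains:
\[
1\ge c_0\,s\,\big(\PP(\tau_\delta>t_N+s)-C/M-o(1)\big).
\]
Let $N$, $s$ and $M$ tend to infinity, in this order.

\emph{Proof of (ii): the upper bound.} Take any sequence of initial states, and let $0<s_0<s/2$. Restart the filter at time $s_0\sqrt N$. By \eqref{eq:down} the restarted sequence is admissible with $n=\sqrt N$. Passing to a subsequence, we may apply Proposition \ref{prop:scaling}(d). It shows that $\nu_t\le\eps\sqrt N$ at some time $t\le(s-s_0)\sqrt N$, except with probability $\Phi_\lambda(s-2s_0)+o(1)$. At the first such time apply Proposition \ref{prop:origin} and Markov's inequality. This gives
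\[
\limsup_N\PP(\tau_\delta>s\sqrt N)\le\Phi_\lambda(s-2s_0)+C_\delta(\eps/s_0)^{1/4}.
\]
Let $\eps\to0$ and then $s_0\to0$.

\emph{Proof of (ii): the lower bound.} We follow the pure filter $\Psi_t$ started from $\phi^{\otimes N}$, while $\tau_\delta$ refers to $\rho_*$, as in Lemma \ref{lem:sign}. Restart the pure filter at time $s_0\sqrt N$, where $s_0\le1$, and measure time from there in units of $n=\sqrt N$. Let $\mu$ be any limit point of the initial distributions of $\widetilde Y$. By Lemma \ref{lem:deviation},
\begin{equation}\label{eq:entrance}
\mu\big((-\infty,cs_0^{-1/2})\big)\le Cs_0^2 .
\end{equation}

Fix $\eps>0$ and a continuous $F$ with $\one_{(-\infty,0]}\le F\le\one_{(-\infty,\eps/2)}$. For an integer $l$ put $h=s/l$. Let $e_l$ be the probability that $\zeta$, started at $\eps$, reaches $\eps/2$ by time $h$. The drift is locally bounded, so $le_l\to0$. Moreover
\begin{equation}\label{eq:nocross}
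\mathsf P_hF(a)\le F(a)+e_l\qquad\text{for }|a|\ge\eps .
\end{equation}

Let $\vartheta$ be the first of the times $h,2h,\dots,lh$ at which $\zeta^N\le\eps$, and put $\vartheta=s$ if there is none. By Proposition \ref{prop:scaling}(a), the mean of $F(\widetilde Y)$ at time $h$ is at most $\mu((-\infty,\eps))+e_l+o(1)$. For $1\le i<l$ the event $\{\vartheta>ih\}$ implies $\zeta^N_{ih}>\eps$. By Lemma \ref{lem:modulus}, Proposition \ref{prop:scaling}(b) and \eqref{eq:nocross}, the expected increment of $\av{F(\widetilde Y)}$ over the next step, on this event, is at most $e_l+o(1)$. Adding up,
\[
\limsup_N\E\av{F(\widetilde Y)}_{n\vartheta}\le\mu((-\infty,\eps))+le_l .
\]
By Proposition \ref{prop:scaling}(c), $\liminf_N\PP(\vartheta=s)\ge P_\mu(\inf_{[0,s]}\zeta>\eps)$. Apply Lemma \ref{lem:sign} at the stopping time $(s_0+\vartheta)\sqrt N$ and let $l\to\infty$. Along the chosen subsequence we obtain
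\[
\liminf_N\PP_{\rho_*}(\tau_\delta>s\sqrt N)\ge P_\mu\Big(\inf_{[0,s]}\zeta>\eps\Big)-\frac4{1-2\delta}\,\mu((-\infty,\eps)).
\]
Let $\eps\to0$ and then $s_0\to0$. By \eqref{eq:entrance} the right side tends to $\Phi_\lambda(s)$, uniformly over the limit points $\mu$.

\emph{Proof of (iii).} Equation \eqref{eq:bloch} has the equilibrium $(0,y_*,z_*)$ with $z_*=-1/g$ and $y_*=\sqrt{2(g-1)}/g$. It is not real, since $y_*\ne0$. The linearisation there has the eigenvalue $-1$ in the $x$ direction, and a $(y,z)$ block of trace $-1$ and determinant $g-1$. So the equilibrium is asymptotically stable.

On the invariant half-plane $\{x=0,\ y>0\}$ the function $(z-z_*)^2+y^2-y_*^2\log y^2$ is proper, and its derivative along the flow is $-2(z-z_*)^2$. By LaSalle's principle the orbit of $(0,1,0)$ converges to the equilibrium. Theorem \ref{thm:broken} applies, and gives (iii) after $c$ is decreased.
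\end{proof}

\begin{corollary}[Finite-size scaling of the entropy]\label{cor:entropy}
Let $g=1+\lambda N^{-1/2}$ and $\Gamma_0=\rho_*$. For $s>0$ and $t=s\sqrt N$,
\[
\E\big[-\Tr\Gamma_t\log\Gamma_t\big]\longrightarrow\Phi_\lambda(s)\log2 .
\]
For all $\delta,\delta'\in(0,\frac12)$, the difference $(\tau_{\delta'}-\tau_\delta)/\sqrt N$ tends to $0$ in probability.
\end{corollary}

\begin{proof}
The rank of $\Gamma_t$ is two, so its entropy is a continuous function of its purity. On $\{\tau_\delta>t\}$, with $\delta$ close to $\frac12$, the entropy is close to $\log2$. For small $\delta$ we use $\E[1-\Tr\Gamma_t^2;\ \tau_\delta\le t]\le\delta$, which follows from Lemma \ref{lem:gain}. Theorem \ref{thm:main}(ii) now gives the first assertion. The second holds because the two times are ordered and have the same limit law.
\end{proof}

\begin{remark}[Reading of the result]\label{rem:reading}
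The entropy in Corollary \ref{cor:entropy} is that of the reference qubit. On the critical time scale it stays at $\log2$ until a random moment and then drops to $0$.

For $g>1$ it is a qubit that is stored, and not only a bit. In the basis $\phi^{\otimes N},\overline\phi{}^{\otimes N}$, the compression of $K_t^*K_t$ is proportional to a matrix with unit diagonal and off-diagonal entries of modulus $\omega_t$. By Theorem \ref{thm:broken}, up to time $e^{cN}$ the restriction of $K_t$ to the code is, with high probability, exponentially close to a multiple of an isometry. The observer knows this isometry from the records and can invert it.
\end{remark}

\begin{remark}[The role of the homodyne phase]\label{rem:phase}
Replace $L$ by $e^{i\alpha}\sigma$ with $\sin\alpha\ne0$. This leaves $\cL$ unchanged, but the records now measure $\cos\alpha\,\sigma^x+\sin\alpha\,\sigma^y$. By the proof of Lemma \ref{lem:deviation}, $N^{-1}\sum_jR_j(1)$ converges to $\pm\sin\alpha\int_0^1y_t\,dt$ for the two code words. Taking for $f$ the sign of this variable in Lemma \ref{lem:gain} gives $\E_{\rho_*}\Tr\Gamma_1^2\to1$, for every $g$.
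\end{remark}

\begin{remark}[Relation to the fixed-horizon theory]\label{rem:pair}
Start from $|0\rangle^{\otimes N}$. On a fixed horizon, the connected two-particle correlation $\Delta^{(12)}_t$ is of order $N^{-1}$ \cite{Kar}. Since $\Gamma_t$ is real, every $\av{\sigma_j^y}_t$ vanishes, and so
\[
\E\Tr\big[(\sigma^y\otimes\sigma^y)\Delta_t^{(12)}\big]=\frac{\E\av{Y^2}_t-1}{N-1}.
\]
For critical $g$ and $t=s\sqrt N$, Proposition \ref{prop:scaling}(a) and the bound on the fourth moment show that this is asymptotic to $N^{-1/2}$ times the second moment of $\zeta_s$ under $P_0$. The order $N^{-1}$ therefore does not hold uniformly in time.
\end{remark}

\section{Status and further directions}\label{sec:status}

\subsection{The scope of the results}

Theorem \ref{thm:main} is unconditional. It concerns the model \eqref{eq:model}, with unit efficiency and at the real homodyne phase, and its upper bounds hold for every initial state. Theorem \ref{thm:broken} holds in any finite dimension, under its hypothesis on the Hartree--Lindblad flow. The transition is protected by a symmetry, and it occurs at the instability of the averaged dynamics. What is shown to survive in the slow phase is one qubit; no volume law is asserted.

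\subsection{Open questions}

\emph{The exponential rate.} For $g>1$ we prove a lower bound $e^{cN}$ and, by Proposition \ref{prop:fixedN}, finiteness. We do not prove a matching upper bound, nor that $N^{-1}\log\tau_\delta$ converges.

\emph{Universality.} The law \eqref{eq:intro-crit} can be expected, up to scaling, for other real data at a supercritical pitchfork bifurcation, provided that the records identify everything except the sign. Our proof uses that the bifurcating state is pure, which confines the dynamics near the origin to one oscillator.

\emph{Imperfect symmetry.} Remark \ref{rem:phase} treats a fixed error in the homodyne phase. The crossover when this error, or a loss of efficiency, tends to zero with $N$ remains to be found.

\end{document}
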